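# Clipping Ratios and Matching Scores: Optimal Error Dependence in Score-Based Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu et al. (2025) reduce state-only imitation learning to score matching and reinforcement learning (RL). Their imitation gap grows like the square root of four errors: expert score error, RL suboptimality, online regression regret, and a reverse-KL form of misspecification. We give a reduction that improves on the last three. RL suboptimality enters linearly. Misspecification is measured in Hellinger distance. Online regression is replaced by offline regression on single policies, and its regret by a coefficient that, up to constants, lower bounds the regret of every online learner. The bound remains second-order, holds for all bounded costs at once, and needs no Lipschitz scores. Matching lower bounds show that its dependence on each of the four errors is optimal. We also show that the variance in the earlier theorem must be taken under the average state distribution: with the variance of the return, as printed, the statement is false.

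## 1 Introduction

Inverse reinforcement learning turns imitation into a sequence of estimation and policy search problems. Neither is solved exactly, so a reduction should be judged by how much it amplifies their errors.

SMILING (Wu et al., 2025) is such a reduction in which all estimation is diffusion score matching. Its main theorem bounds the imitation gap after $K$ rounds, at horizon $H$, by

$$
\widetilde O\Big(\sqrt{\text{variance}\cdot\epsilon_{\rm W}}+H\epsilon_{\rm W}\Big),\qquad 
\epsilon_{\rm W}=\epsilon_{\rm score}^2+\epsilon_{\rm RL}+\frac{\mathrm{Regret}(K)}{K}+\epsilon_{\rm mis}. \tag{1}
$$

The bound adapts to the variance and needs no class containing the true cost. However, it takes the square root of the RL error, whereas moment matching over a known cost class is linear in that error. Its misspecification term can be made arbitrarily large by a rare visit to a state that the expert avoids. It also requires a no-regret learner of scores. This leads us to ask:

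> ***How little can a score-based reduction amplify the errors of its subroutines?***

We answer this up to constants. The SMILING cost is a logarithmic density ratio. Our algorithm, ClipSMILING, exponentiates it, averages over rounds, and clips the result at a level selected from rollouts. It achieves

$$
O\Big(\sqrt{\text{variance}\cdot\epsilon}+H\epsilon+H\epsilon_{\rm RL}\Big),\qquad 
\epsilon=\epsilon_{\rm fit}+\epsilon_{\rm hel}+\frac{\Gamma_K}{K},
$$

apart from a term exponentially small in the diffusion time. Here $\epsilon_{\rm fit}$ is an offline score error, $\epsilon_{\rm hel}$ is the squared Hellinger misspecification, and $\Gamma_K$ measures the diversity of the policy class. **The RL error leaves the square root, and the remaining terms are controlled by their counterparts in (1)** (Theorem 1 and Corollary 1). **No reduction of this kind has a better worst-case dependence on any of the four errors** (Theorem 2). SMILING itself can lose $\sqrt{\epsilon_{\rm RL}}$, so the algorithm has to change (Proposition 1).

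The comparison needs one correction. The proof of (1) controls the variance of the cost at a random time step, and then identifies it, after scaling by $H^2$, with the variance of the return. These quantities differ. Proposition 1 shows that no algorithm working from the expert's score estimate can attain the return-variance version. We therefore use the variance that the earlier proof supports. The earlier first-order bound is unaffected, and we improve it as well.

## 2 Related Works

**Instance-Dependent Imitation Learning.** Hellinger distance yields second-order bounds in RL (Wang et al., 2024) and behavior cloning (Foster et al., 2024). Rohatgi et al. (2025) treat Hellinger misspecification in behavior cloning. Both cloning results use expert actions. Li et al. (2026) prove return-variance bounds for model-based adversarial imitation, using full trajectories and realizable reward and model classes. Zhou et al. (2026) obtain fast rates for a regularized duality gap, and Schlaginhaufen and Kamgarpour (2026) for trajectory KL risk with linear rewards. These results do not cover the setting of (1), where only states are seen and the cost is an arbitrary bounded function. We know of no earlier improvement of (1) in that setting.

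**Optimizing State Distributions with an RL Oracle.** Hazan et al. (2019) combine planning and density estimation through Frank–Wolfe, assuming a smooth objective and sup-norm density estimates. Chang et al. (2024) apply boosting to imitation, and Swamy et al. (2021) analyze moment matching. Our inner loop is dual averaging (Nesterov, 2009) on a Huber potential (Huber, 1964), in the spirit of approximate Carathéodory algorithms (Mirrokni et al., 2017). A quadratic correction like the one in our cost appears in Al-Hafez et al. (2023) and Zhou et al. (2026). The selection rule follows the idea of Lepski (1990), and $\Gamma_K$ is related to coverability (Xie et al., 2023; Amortila et al., 2024).

**Likelihoods from Scores.** Denoising losses give lower bounds on log-likelihoods (Song et al., 2021; Huang et al., 2021; Kingma et al., 2021). Lemma 1 is a form of this known fact.

## 3 Preliminaries

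### 3.1 Markov Decision Processes

States lie in $\mathbb R^d$, episodes have $H$ steps, and the unknown cost $c^\star(s)$ lies in $[0,1]$. Let $d^\pi$ be the law of the state at a uniformly random step under policy $\pi$. Write $\langle P,f\rangle=\int fP$, so the value is $V^\pi=H\langle d^\pi,c^\star\rangle$. The *return variance* and *occupancy variance* are

$$
\mathrm{Var}^\pi=\mathrm{Var}\Big(\sum_{h=1}^H c^\star(s_h)\Big),\qquad 
\mathrm{OVar}^\pi=H^2\,\mathrm{Var}_{s\sim d^\pi}\big(c^\star(s)\big).
$$

They satisfy $\mathrm{Var}^\pi\le\mathrm{OVar}^\pi\le HV^\pi$. For nonnegative integrable functions, $D^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$ is the squared Hellinger distance.

### 3.2 Imitation Learning

The learner sees states from an expert $\pi^e$ and may run policies without observing costs. It searches a class $\Pi$ that need not contain $\pi^e$. A *mixture* draws one of finitely many policies at the start of an episode, so its state distribution is the corresponding average.

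### 3.3 Diffusion Models

Let $\gamma$ be the standard Gaussian density and $g_\gamma(x)=-x$ its score. The Ornstein–Uhlenbeck kernel is $q_t(\cdot\mid s)=\mathcal N(e^{-t}s,\sigma_t^2I)$, where $\sigma_t^2=1-e^{-2t}$. Write $P_t$ for the image of $P$ under this kernel, and fix $T\ge1$.

A *score estimator* is a measurable $g$ with $\|g(x,t)\|\le C_g(1+\|x\|)$ for some finite $C_g$, which never enters our bounds. Its error on $P$ is

$$
\mathcal E(P,g)=\int_0^T\mathbb E_{x\sim P_t}\|g(x,t)-\nabla\log P_t(x)\|^2\,dt .
$$

Wu et al. (2025) use the time average $\mathcal E/T$. We call a distribution $P$ *regular* if its second moment and $\mathrm{KL}(P\|\gamma)$ are finite.

## 4 Algorithm

For a score estimator $g$, define

$$
\Lambda_g(s)=\int_0^T\mathbb E_{x\sim q_t(\cdot\mid s)}\Big[\|g_\gamma(x)-\nabla\log q_t(x\mid s)\|^2-\|g(x,t)-\nabla\log q_t(x\mid s)\|^2\Big]dt
$$

and $p_g=\gamma e^{\Lambda_g}$. Lemma 1 shows that $p_g$ is close to $P$ whenever $\mathcal E(P,g)$ is small. Given an expert estimator $g^e$, the SMILING cost for a learner estimator $g$ is exactly

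$$
c_g=(\Lambda_g-\Lambda_{g^e})/T,\qquad\text{so that}\qquad e^{Tc_g}=p_g/p_{g^e}.
$$

A penalty quadratic in this ratio suits statistical error, but takes the square root of optimization error. An absolute-value penalty is linear in optimization error, but loses the variance. We interpolate between them. For $\lambda\in(0,1]$, let

$$
\phi_\lambda(z)=\begin{cases}z^2/2,&|z|\le\lambda,\\ \lambda|z|-\lambda^2/2,&|z|>\lambda,\end{cases}
\qquad
\psi_\lambda(z)=\frac{\phi_\lambda(z)+\phi_\lambda(-1)z}{\lambda(1+z)}\quad(z>-1).
$$

The derivative $\phi_\lambda'$ clips its argument to $[-\lambda,\lambda]$. The function $\psi_\lambda$ lets us estimate the penalty from the learner's own states.

> **Algorithm 1: ClipSMILING**
>
> **Input:** expert states, number of rounds $K$, RL accuracy $\epsilon_{\rm RL}\in[0,1]$.
>
> 1. Fit $g^e$ to the expert states. Set $\eta=\epsilon_{\rm RL}+1/K$.
> 2. For each $\lambda\in\{2^{-j}:0\le j\le\lceil\log_2K\rceil\}$, start from $z_0\equiv0$ and repeat for $k=1,\dots,K$:
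>    - Set $u_k=\phi_\lambda'(z_{k-1})$ and $c_k=\dfrac{9u_k}{\lambda(10-u_k)}$.
>    - Compute $\pi_k=\mathrm{RL}(c_k)$ and $g_k=\mathrm{Fit}(\pi_k)$.
>    - Set $z_k=z_{k-1}+(e^{Tc_{g_k}}-1)/K$.
> 3. For each $\lambda$, let $\bar\pi_\lambda$ be the uniform mixture of its $K$ policies. Compute $\widehat W_\lambda$ within $\eta$ of $W_\lambda=\langle d^{\bar\pi_\lambda},\psi_\lambda(z_K)\rangle$.
> 4. Return $\hat\pi=\bar\pi_\lambda$ for the smallest $\lambda$ with $\widehat W_\lambda\le13\eta$. If there is none, use $\lambda=1$.

Here $\mathrm{Fit}(\pi)$ is score matching on states from $\pi$. Every cost $c_k$ lies in $[-1,1]$, so no gain comes from rescaling the RL problem. Since $|\psi_\lambda|\le2$ (Lemma 6), each estimate in Step 3 needs $O(\eta^{-2}\log(1/\delta))$ rollouts at confidence $1-\delta$.

**Remark 1 (Computation).** The search over $\lambda$ multiplies the number of oracle calls by $1+\lceil\log_2K\rceil$, and each run stores $K$ score estimators. As in the analysis of SMILING, we treat the expectation defining $c_g$ as exact. Evaluating it uses no environment samples.

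## 5 Theoretical Results

We begin with the requirements on the subroutines. If they are randomized, our results hold on the event that these requirements and the accuracy in Step 3 are met.

**Assumption 1.**

- (a) $\mathcal E(d^{\pi^e},g^e)\le\epsilon_{\rm fit}$.
- (b) For $\pi\in\Pi$, $\mathrm{Fit}(\pi)$ returns $g$ with $\mathcal E(d^\pi,g)\le\epsilon_{\rm fit}$.
- (c) For $c$ with values in $[-1,1]$, $\mathrm{RL}(c)$ returns $\pi\in\Pi$ with $\langle d^\pi,c\rangle\le\inf_{\pi'\in\Pi}\langle d^{\pi'},c\rangle+\epsilon_{\rm RL}$.

Item (b) asks for the same offline guarantee as item (a). The score of a mixture of iterates never has to be represented.

**Assumption 2.** For each $\pi\in\Pi\cup\{\pi^e\}$, $d^\pi$ is regular, with second moment at most $m$.

This is weaker than the regularity assumed by Wu et al. (2025), because a Lipschitz score makes the log-density grow at most quadratically.

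**Definition 1 (Diversity coefficient).** For nonnegative integrable $P_1,\dots,P_n$, with the convention $0/0=0$, let

$$
\Gamma(P_1,\dots,P_n)=\int\frac{\sum_iP_i^2}{\sum_iP_i},\qquad 
\Gamma_K=\sup_{n\le K}\ \sup_{\pi_1,\dots,\pi_n\in\Pi}\Gamma(d^{\pi_1},\dots,d^{\pi_n}).
$$

We have $1\le\Gamma_K\le K$ and $\Gamma(P_1,\dots,P_n)\le\int\max_iP_i$. Also, $\Gamma_K\le r$ if the state distributions span a space of dimension $r$. Indeed, $\Gamma$ is then the trace of the symmetric stochastic matrix $(\int P_iP_j/\sum_lP_l)_{ij}$, whose rank is at most $r$.

Let $\epsilon_{\rm hel}$ be the infimum of $D^2(d^\pi,d^{\pi^e})$ over mixtures $\pi$ of policies in $\Pi$. Let $\tau_T=(m+d)e^{-2T}$. Our main result is proved in Appendix B.

**Theorem 1.** *Under Assumptions 1 and 2, put*

$$
\epsilon=\epsilon_{\rm fit}+\epsilon_{\rm hel}+\Gamma_K/K+\tau_T .
$$

*There is a universal constant $C$ such that the output of Algorithm 1 satisfies, simultaneously for all costs $c^\star$ with values in $[0,1]$,*

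$$
\begin{aligned}
\text{(Second-order)}\quad&|V^{\hat\pi}-V^{\pi^e}|\le C\Big(\sqrt{\min(\mathrm{OVar}^{\pi^e},\mathrm{OVar}^{\hat\pi})\,\epsilon}+H\epsilon+H\epsilon_{\rm RL}\Big),\\
\text{(First-order)}\quad&|V^{\hat\pi}-V^{\pi^e}|\le C\Big(\sqrt{\min(V^{\pi^e},V^{\hat\pi})\,H\epsilon}+H\epsilon+H\epsilon_{\rm RL}\Big).
\end{aligned}
$$

The algorithm does not need to know $\epsilon_{\rm fit}$, $\epsilon_{\rm hel}$, $\Gamma_K$ or either variance.

**Comparison under the earlier assumptions.** In our notation, Wu et al. (2025) assume $\mathcal E(d^{\pi^e},g^e)\le T\epsilon_{\rm score}^2$ and define $\epsilon_{\rm mis}=\inf_{\pi\in\Pi}\mathcal E(d^\pi,g^e)/T$. Their online learner chooses $g_k$ before seeing $\pi_k$ and guarantees

$$
\sup_g\sum_{k=1}^K\langle d^{\pi_k},\Lambda_g-\Lambda_{g_k}\rangle\le T\cdot\mathrm{Regret}(K). \tag{2}
$$

Our queries differ from theirs, so we read these conditions as guarantees on the subroutines. That is, (2) holds for all sequences in $\Pi$, and RL is accurate on all costs in $[-1,1]$.

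**Corollary 1.** *Suppose these guarantees and Assumption 2 hold, with $T=\max\{1,\frac12\log((m+d)K)\}$. Then $\mathrm{Fit}$ can be implemented by $K$ steps of the online learner, and in Theorem 1*

$$
\epsilon=O\Big(T\Big(\epsilon_{\rm score}^2+\frac{\mathrm{Regret}(K)}K+\epsilon_{\rm mis}\Big)+\frac1K\Big).
$$

*The term $\epsilon_{\rm mis}$ can be omitted if $\pi^e\in\Pi$.*

Thus, whenever $\mathrm{Regret}(K)\ge1$, we recover (1) with $\epsilon_{\rm RL}$ removed from the square root.

Suppose RL attains error of order $M^{-1/2}$ from $M$ episodes. To guarantee a gap of $\alpha H$, bound (1) needs $M$ of order $\alpha^{-4}$ in the worst case, while Theorem 1 needs order $\alpha^{-2}$.

The gain in misspecification can be unbounded. By Lemma 1, $T\epsilon_{\rm mis}$ equals $\inf_\pi\mathrm{KL}(d^\pi\|p_{g^e})$ up to $\tau_T$. Moving mass $\beta$ to states where $p_{g^e}$ is tiny can make this divergence arbitrarily large, but costs at most $2\beta$ in $D^2$.

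**Optimality.** A *reduction* is any randomized procedure that receives $g^e$, calls the oracles, and outputs a mixture of at most $K$ policies returned by RL. It may know the dynamics and $\Pi$, and may make any number of calls. To match the simultaneous guarantee of Theorem 1, define

$$
\mathrm{Gap}_v=\mathbb E\,\sup\big\{V^{\hat\pi}-V^{\pi^e}:\ 0\le c^\star\le1,\ \mathrm{OVar}^{\pi^e}\le H^2v\big\}.
$$

**Theorem 2.** *Let $H\ge2$, $T\ge1$, $K\ge1$ and $v,\alpha\in(0,1/8]$. For every reduction and each row below, there are an instance and oracles satisfying Assumptions 1 and 2, with $d=m=1$ and the stated properties. The implied constants are universal.*

| | $\epsilon_{\rm fit}$ | $\epsilon_{\rm hel}$ | $\epsilon_{\rm RL}$ | $\Gamma_K$ | $\mathrm{Gap}_v/H$ |
|---|---|---|---|---|---|
| (i) | $\le5\alpha$ | $0$ | $0$ | $\le2$ | $\Omega(\sqrt{v\alpha}+\alpha)$ |
| (ii) | arbitrarily small | $\le2\alpha$ | $0$ | $1$ | $\Omega(\sqrt{v\alpha}+\alpha)$ |
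| (iii) | arbitrarily small | $0$ | $\le2\alpha$ | $\le2$ | $\Omega(\alpha)$ |
| (iv), if $\alpha\ge1/K$ | arbitrarily small | $0$ | $0$ | $\le2\alpha K$ | $\Omega(\sqrt{v\alpha}+\alpha)$ |

Corollary 1 and Theorem 2 are proved in Appendices C and D.

**Remark 2 (Return variance).** The proof of Theorem 1 uses no property of the MDP except linearity under mixtures. Suppose whole state sequences are demonstrated and diffused in $\mathbb R^{dH}$, and both assumptions hold for their laws. This requires RL to accept trajectory costs. The same proof then gives Theorem 1 with $\mathrm{Var}$ in place of $\mathrm{OVar}$, with all errors defined for trajectories.

## 6 Conclusion

Clipping an averaged density ratio makes score-based imitation second-order in statistical error and linear in RL error. It needs only offline score matching and tolerates Hellinger misspecification. The dependence on each of these errors, and on the size of the output mixture, is optimal up to constants. We have not evaluated the algorithm empirically, and we leave open whether the logarithmic search over clipping levels can be avoided.

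## Appendix A: Comparison to SMILING

**Proposition 1.** *For every sufficiently small $\delta>0$, there is an MDP with $H=2$, $d=1$ and $m=O(1)$, in which every policy has Lipschitz diffusion scores, such that the following hold.*

1. *SMILING has a run with $\pi^e\in\Pi$, exact scores, zero regret, $T\epsilon_{\rm RL}=O(\delta^2)$ and $\mathrm{Var}^{\pi^e}=0$, whose gap is at least $\delta/2$. For large $T$, the RL error is $O(\delta^2)$ even after the cost is normalized to have sup norm one.*
2. *There are two expert–cost pairs with $\mathrm{Var}^{\pi^e}\le\delta$, and a single $g^e$ with $\mathcal E(d^{\pi^e},g^e)=O(\delta^2)$ for both, such that every policy has gap at least $\delta/4$ for one pair.*

With return variance, (1) would give $\widetilde O(\delta^2)$ in part 1. It would give $\widetilde O(\delta^{3/2})$ in part 2 once the other errors vanish.

*Proof.* Fix smooth densities $b_+$ and $b_-$ supported in $[1,2]$ and $[-2,-1]$. Draw $s_1\sim\gamma$. Action 0 draws $s_2$ from the bump whose sign is opposite to that of $s_1$. The policy $\pi_0$ that always plays 0 has state density $d_0=\gamma/2+(b_++b_-)/4$.

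By continuity, some right translate $b_*$ of $b_+$ has $\sup\delta^2b_*/(2d_0)=1$. Its shift is $O(\sqrt{\log(1/\delta)})$. Action 1 draws from $b_*$ with probability $\delta^2$, draws from $b_+$ with probability $\delta$, and otherwise acts like action 0. Let $\pi_1$ always play 1, let $d_1$ be its state density, and take $\Pi=\{\pi_0,\pi_1\}$.

For any policy, $d^\pi/\gamma$ is at least $1/2$ and is bounded together with its first two derivatives. The Ornstein–Uhlenbeck semigroup preserves these properties, so all scores are Lipschitz. Second moments are $O(1)$.

Uniformly in the state, $d_1/d_0=1+\delta^2b_*/(2d_0)+O(\delta)$. Hence this ratio lies in $[1/2,3]$, exceeds $3/2$ on an interval, and satisfies $\int(d_1-d_0)^2/d_0=O(\delta^2)$.

Let $g^a$ be the exact diffusion score of $d_a$. For these smooth densities, the relative de Bruijn identity (Lyu, 2009) reads

$$
\tfrac{d}{dt}\mathrm{KL}(P_t\|Q_t)=-\mathbb E_{P_t}\|\nabla\log P_t-\nabla\log Q_t\|^2 .
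$$

Integrating it gives

$$
\mathcal E(d_1,g^0)+\mathcal E(d_0,g^1)\le\mathrm{KL}(d_1\|d_0)+\mathrm{KL}(d_0\|d_1)=O(\delta^2). \tag{3}
$$

For part 1, take $\pi^e=\pi_0$, $g^e=g^0$ and $c^\star=\mathbf 1\{s>0\}$. The expert's return is almost surely 1, and $V^{\pi_1}=1+(\delta+\delta^2)/2$.

Consider the run that uses $g^1$ and $\pi_1$ in every round. It obeys follow-the-leader, whose first iterate is unconstrained, and has zero regret. By (5) below, $T\langle d_1-d_0,c_{g^1}\rangle$ equals the left side of (3), which bounds the RL error. As $T\to\infty$, Lemma 1 shows that $Tc_{g^1}\to\log(d_1/d_0)$ in $\gamma$-measure. Thus $T\|c_{g^1}\|_\infty\ge1/3$ for large $T$, which proves the normalized claim.

For part 2, add the pair $\pi^e=\pi_1$, $c^\star=\mathbf 1\{s\le0\}$, and keep $g^e=g^0$. Its return variance is at most $\delta$, and (3) bounds its score error. The two gaps of any policy sum to $(\delta+\delta^2)/2$. ∎

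## Appendix B: Proof of Theorem 1

### B.1 Supporting Lemmas

We write $\mathrm{KL}(P\|p)=\int P\log(P/p)$ also when $p$ is not normalized.

**Lemma 1.** *For every score estimator $g$, $p_g>0$ and $\int p_g\le1$. For regular $P$ and score estimators $g,g'$,*

$$
\mathrm{KL}(P\|p_g)=\mathcal E(P,g)+\mathrm{KL}(P_T\|\gamma), \tag{4}
$$

$$
\langle P,\Lambda_g-\Lambda_{g'}\rangle=\mathcal E(P,g')-\mathcal E(P,g), \tag{5}
$$

*and $\inf_g\mathcal E(P,g)=0$. If $P$ has second moment at most $m$, then both $D^2(P,p_g)$ and $1-\int p_g$ are at most $\mathcal E(P,g)+\tau_T$.*

*Proof.* Write $x=e^{-t}s+\sigma_tZ$ with $Z\sim\gamma$. Put $w=g-g_\gamma$ and $\xi=x-Z/\sigma_t$. The integrand of $\Lambda_g$ is $2w\cdot\xi-\|w\|^2$. Its expected absolute value is at most a constant times $(1+\|s\|^2)/\sigma_t$, which is integrable in $t$. So $\Lambda_g$ grows at most quadratically and Fubini's theorem applies.

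For $s\sim P$, we have $\mathbb E[\xi\mid x]=w_P(x,t):=\nabla\log(P_t/\gamma)(x)$. Completing the square gives

$$
\langle P,\Lambda_g\rangle=\int_0^T\mathbb E_{P_t}\|w_P\|^2dt-\mathcal E(P,g).
$$

De Bruijn's identity (Bakry et al., 2014, §5.2) states that the integral over $[t_0,T]$ is $\mathrm{KL}(P_{t_0}\|\gamma)-\mathrm{KL}(P_T\|\gamma)$. As $t_0\downarrow0$, the first term tends to $\mathrm{KL}(P\|\gamma)$, by lower semicontinuity and data processing. This proves (4) and (5). It also shows that $w_P$ is square integrable. Taking $g=g_\gamma+w_P\mathbf 1\{\|w_P\|\le n\}$ and letting $n\to\infty$ gives $\inf_g\mathcal E(P,g)=0$.

Next, apply (4) to $P\propto p_g\mathbf 1_B$ for a ball $B$. The left side is $-\log\int_Bp_g$ and the right side is nonnegative. Hence $\int p_g\le1$.

For general regular $P$, Jensen's inequality gives

$$
D^2(P,p_g)\le2-2\!\int\!\sqrt{Pp_g}\le-2\log\!\int\!\sqrt{Pp_g}\le\mathrm{KL}(P\|p_g),
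$$

and likewise $1-\int p_g\le-\log\int p_g\le\mathrm{KL}(P\|p_g)$. Finally, with $y=e^{-2T}$, convexity and the Gaussian KL formula give $\mathrm{KL}(P_T\|\gamma)\le\frac12[my+d(-y-\log(1-y))]\le\tau_T$. ∎

The next lemma is a variational form of Hellinger distance. Define $M_\theta f=f/(1-\theta f)$. Then $M_\theta M_\theta f=M_{2\theta}f$ and $M_\theta f=f+\theta f^2/(1-\theta f)$.

**Lemma 2.** *Let $P,Q$ be nonnegative and integrable, let $\theta>0$, and suppose $\theta\|f\|_\infty<1$. Then*

$$
\langle P,f\rangle\le\langle Q,M_\theta f\rangle+D^2(P,Q)/\theta.
$$

*Proof.* For $a,b\ge0$ and $y<1$,

$$
(\sqrt a-\sqrt b)^2+\frac{by}{1-y}-ay=a(1-y)+\frac b{1-y}-2\sqrt{ab}\ge0 .
$$

Set $y=\theta f$ and integrate. ∎

**Lemma 3.** *For nonnegative integrable $P_i,Q_i$,*

$$
\Gamma(P_1,\dots,P_n)\le2\Gamma(Q_1,\dots,Q_n)+8\sum_iD^2(P_i,Q_i).
$$

*Proof.* For $y\in\mathbb R^n$, let $S_j=\sum_iy_i^j$ and $\rho(y)=\sqrt{S_4/S_2}$, with $\rho(0)=0$. This function is continuous. Away from zero,

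$$
\|\nabla\rho\|^2=\frac{4S_6}{S_4S_2}-\frac{3S_4}{S_2^2}\le4 .
$$

Thus $\rho$ is 2-Lipschitz, and $\rho(y)^2\le2\rho(y')^2+8\|y-y'\|^2$. Take $y_i=\sqrt{P_i}$ and $y_i'=\sqrt{Q_i}$, and integrate. ∎

The density ratios in Algorithm 1 are unbounded, so the usual smoothness argument fails. The following lemma charges large increments to half of the final potential.

**Lemma 4.** *Let $k\le K$, $a_1,\dots,a_k\ge0$, and $z_j=\sum_{i\le j}a_i-j/K$. For $\phi=\phi_\lambda$ with $\lambda\in(0,1]$,*

$$
\frac12\phi(z_k)\le\sum_{j\le k}\phi'(z_{j-1})\Big(a_j-\frac1K\Big)+14\,\frac{\sum_ja_j^2}{\sum_ja_j}+\frac1{2K}.
$$

*Proof.* Put $A=\sum_ja_j$ and $B_j=\phi(z_j)-\phi(z_{j-1})-\phi'(z_{j-1})(z_j-z_{j-1})$. By telescoping, it suffices to show

$$
\sum_jB_j\le\frac12\phi(z_k)+14\,\frac{\sum_ja_j^2}A+\frac1{2K}.
$$

Suppose $A\le28$. Since $\phi'$ is 1-Lipschitz, $B_j\le\frac12(a_j^2+K^{-2})$. Summing proves the claim.

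Suppose $A>28$. Let $l$ be the first index with $\sum_{i\le l}a_i\ge2$. For $j\ge l$ we have $z_j\ge1\ge\lambda$, where $\phi$ is affine. Hence $B_j=0$ for $j>l$. Since $|\phi'|\le\lambda$, we always have $B_j\le2\lambda(a_j+1/K)$. Using $a_l\le A/8+2a_l^2/A$, we obtain

$$
\sum_jB_j\le2\lambda(3+a_l)\le\lambda\Big(6+\frac A4\Big)+\frac{4a_l^2}A .
$$

Finally, $z_k\ge A-1$ gives $\frac12\phi(z_k)\ge\frac\lambda2(A-\frac32)\ge\lambda(6+A/4)$. ∎

### B.2 Statistical Results

Fix a level $\lambda$. Write $\phi=\phi_\lambda$, $d_k=d^{\pi_k}$, $p_k=p_{g_k}$, $p_e=p_{g^e}$ and $\epsilon_0=\epsilon_{\rm fit}+\tau_T$. Let $\bar d$ and $\bar p$ be the averages of the $d_k$ and the $p_k$. By Lemma 1 and joint convexity of $D^2$,

$$
D^2(d^{\pi^e},p_e),\ D^2(d_k,p_k),\ D^2(\bar d,\bar p)\le\epsilon_0,\qquad 
\int p_e,\ \int\bar p\in[1-\epsilon_0,1]. \tag{6}
$$

The iterates satisfy $z_k=\frac1K\sum_{j\le k}(p_j/p_e-1)$, so $\bar p=p_e(1+z_K)$. Define the potential $\Phi_k=\langle p_e,\phi(z_k)\rangle$. It is finite because $\phi(z)\le|z|$.

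**Lemma 5.** $\Phi_K\le800\epsilon+7\lambda\eta$.

*Proof.* Let $\nu$ be the state distribution of any mixture of policies in $\Pi$. Note that $M_{1/10}u_k=\frac{10}9\lambda c_k$. Apply Lemma 2, then Assumption 1(c), then Lemma 2 again:

$$
\begin{aligned}
\langle p_k,u_k\rangle&\le\langle d_k,M_{1/10}u_k\rangle+10\epsilon_0\\
&\le\langle\nu,M_{1/10}u_k\rangle+10\epsilon_0+\tfrac{10}9\lambda\eta\\
&\le\langle p_e,M_{1/5}u_k\rangle+10D^2(\nu,p_e)+10\epsilon_0+\tfrac{10}9\lambda\eta .
\end{aligned}
$$

We have $M_{1/5}u_k\le u_k+u_k^2/4$ and $u_k^2\le2\phi(z_{k-1})$. Also, $\inf_\nu D^2(\nu,p_e)\le2\epsilon_{\rm hel}+2\epsilon_0$. Therefore

$$
\langle p_k-p_e,u_k\rangle\le\tfrac12\Phi_{k-1}+30\epsilon_0+20\epsilon_{\rm hel}+\tfrac{10}9\lambda\eta. \tag{7}
$$

Now apply Lemma 4 at each state with $a_j=p_j/(Kp_e)$, and integrate against $p_e$:

$$
\tfrac12\Phi_k\le\frac1K\sum_{j\le k}\langle p_j-p_e,u_j\rangle+\frac{14\,\Gamma(p_1,\dots,p_k)+1/2}K .
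$$

Lemma 3 and (6) give $\Gamma(p_1,\dots,p_k)\le2\Gamma_K+8K\epsilon_0$. Combining this with (7) and $\Gamma_K\ge1$ yields

$$
\Phi_k\le B+\frac1K\sum_{j<k}\Phi_j,\qquad B=284\epsilon+\tfrac{20}9\lambda\eta .
$$

By induction, $\Phi_k\le B(1+1/K)^k\le eB\le800\epsilon+7\lambda\eta$. ∎

The next lemma justifies the selection rule.

**Lemma 6.** *We have $|\psi_\lambda|\le2$ and $|W_\lambda-\Phi_K/\lambda|\le\Phi_K/(2\lambda)+19\epsilon_0$.*

*Proof.* Write $\psi=\psi_\lambda$ and $\kappa=\phi(-1)=\lambda-\lambda^2/2$, so that $\lambda/2\le\kappa\le\min(\lambda,1/2)$. We first check that $|\psi|\le2$ and $(1+z)\psi(z)^2\le8\phi(z)/\lambda$.

- If $z\ge0$, then $0\le\psi\le2z/(1+z)$. So $(1+z)\psi^2\le4\min(z^2,z)\le8\phi/\lambda$.
- If $-\lambda<z<0$, then $\psi=z(z/2+\kappa)/(\lambda(1+z))$ and $0\le z/2+\kappa\le\min(\lambda,(1+z)/2)$. So $|\psi|\le1/2$ and $(1+z)\psi^2\le z^2/(2\lambda)=\phi/\lambda$.
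- If $-1<z\le-\lambda$, then $\psi=-\lambda/2$ and $\phi\ge\lambda^2/2$, which gives both bounds.

It follows that $\langle\bar p,\psi^2\rangle\le8\Phi_K/\lambda$. Write $\bar d-\bar p=2\sqrt{\bar p}\,\Delta+\Delta^2$ with $\Delta=\sqrt{\bar d}-\sqrt{\bar p}$. By Cauchy–Schwarz and (6),

$$
|\langle\bar d-\bar p,\psi\rangle|\le2\sqrt{8\epsilon_0\Phi_K/\lambda}+2\epsilon_0\le\Phi_K/(2\lambda)+18\epsilon_0 .
$$

Moreover, $\langle\bar p,\psi\rangle=\Phi_K/\lambda+(\kappa/\lambda)\int(\bar p-p_e)$. By (6), the last term is at most $\epsilon_0$ in absolute value. ∎

### B.3 Main Proof

**The selected level.** Say that $\lambda$ *passes* if $\widehat W_\lambda\le13\eta$. If it passes, then $W_\lambda\le14\eta$, and Lemma 6 gives $\Phi_K/\lambda\le28\eta+38\epsilon$. If it fails, Lemmas 5 and 6 give

$$
12\eta<W_\lambda\le\tfrac32(800\epsilon/\lambda+7\eta)+19\epsilon,
$$

so $\lambda\eta\le1000\epsilon$.

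The selected level satisfies $\lambda\eta\le2000\epsilon$, because one of the following holds:

- it equals 1 and fails;
- the level $\lambda/2$ fails;
- it is the smallest level, in which case $\lambda\eta\le2/K\le2\epsilon$.

By Lemma 5, the selected level therefore satisfies

$$
\Phi_K\le14800\,\epsilon,\qquad\Phi_K/\lambda\le800\epsilon+28\eta. \tag{8}
$$

The second inequality comes from passing, or from Lemma 5 at $\lambda=1$ if no level passes.

**Splitting the error.** Let $u=\phi'(z_K)$ and $r=p_e(1+u)\ge0$. We have $\phi(z_K)=u^2/2+\lambda|z_K-u|$ and $|\sqrt{1+u}-1|\le|u|$. Hence

$$
D^2(r,p_e)\le2\Phi_K,\qquad\|\bar p-r\|_1\le\Phi_K/\lambda .
$$

By (6), (8) and $\eta\le\epsilon_{\rm RL}+\epsilon$,

$$
b:=D^2(\bar d,\bar p)+D^2(r,d^{\pi^e})\le3\epsilon_0+4\Phi_K=O(\epsilon),\qquad 
\beta:=\|\bar p-r\|_1=O(\epsilon+\epsilon_{\rm RL}).
$$

**Bounding the value difference.** Let $f=\pm(c^\star-\langle d^{\pi^e},c^\star\rangle)$ and $v=\langle d^{\pi^e},f^2\rangle$. For $0<\theta\le1/4$, we have $|M_\theta f|\le4/3$ and $M_{2\theta}f\le f+4\theta f^2$. Use Lemma 2 from $\bar d$ to $\bar p$, the $L^1$ bound from $\bar p$ to $r$, and Lemma 2 from $r$ to $d^{\pi^e}$. This gives

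$$
\langle\bar d,f\rangle\le\langle d^{\pi^e},M_{2\theta}f\rangle+\frac b\theta+\frac43\beta\le4\theta v+\frac b\theta+\frac43\beta .
$$

If $v\le4b$, take $\theta=1/4$. Otherwise take $\theta=\sqrt{b/(4v)}$, as a limit if $b=0$. In both cases,

$$
|V^{\hat\pi}-V^{\pi^e}|\le H\big(4\sqrt{vb}+8b+\tfrac43\beta\big).
$$

Since $H^2v=\mathrm{OVar}^{\pi^e}$, this is the second-order bound with the expert's variance. Centering $c^\star$ under $\bar d$ and taking the three steps in reverse order gives the bound with $\mathrm{OVar}^{\hat\pi}$. The first-order bound follows from $\mathrm{OVar}^\pi\le HV^\pi$. ∎

## Appendix C: Proof of Corollary 1

Put $R=T\cdot\mathrm{Regret}(K)$. The choice of $T$ gives $\tau_T\le1/K$. We bound the other three parts of $\epsilon$.

**Score error.** Show the online learner the same policy $\pi$ for $K$ rounds. By (2) and Lemma 1, $\sum_k\mathcal E(d^\pi,g_k)\le R$. By convexity, the average of the $g_k$ has error at most $R/K$. So we may take $\epsilon_{\rm fit}=\max(T\epsilon_{\rm score}^2,R/K)$.

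**Misspecification.** Lemma 1 and the triangle inequality through $p_{g^e}$ give $\epsilon_{\rm hel}\le2T(\epsilon_{\rm mis}+\epsilon_{\rm score}^2)+4\tau_T$. If $\pi^e\in\Pi$, then $\epsilon_{\rm hel}=0$.

**Diversity.** We use a hypercube argument of Assouad type to show that

$$
\Gamma_K\le1+384(R+K\tau_T). \tag{9}
$$

Take a list of at most $K$ policies in $\Pi$, with coefficient $\Gamma$. Repeating every entry equally often leaves $\Gamma$ unchanged, so we may assume its length is $M\in[2K,3K]$. Let $d_1,\dots,d_M$ be the state densities and $\bar d$ their average. Then

$$
\Gamma-1=\frac1M\sum_i\int\frac{(d_i-\bar d)^2}{\bar d}.
$$

Draw $\omega$ uniformly from $\{0,1\}^M$. In round $k$, draw a uniform index $I_k$. If $\omega_{I_k}=1$, show the learner policy $I_k$. Otherwise show an independent uniform member of the list. Given $\omega$, the rounds are independent, with mean state density

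$$
P_\omega=\bar d+\frac1M\sum_i\omega_i(d_i-\bar d)\le2\bar d .
$$

This density is regular. Take expectations in (2) given $\omega$, using comparators with $\mathcal E(P_\omega,g)\to0$. Lemma 1 gives

$$
R\ge\sum_k\mathbb E\,\mathcal E(P_\omega,g_k)\ge\sum_k\mathbb E\,D^2(P_\omega,p_{g_k})-K\tau_T .
$$

Fix $k$, and obtain $\omega'$ by resampling the coordinates of $\omega$ outside $\{I_1,\dots,I_{k-1}\}$. Then $(\omega',g_k)$ has the same law as $(\omega,g_k)$. Each coordinate is resampled with probability at least $1/2$. The differences $\omega_i-\omega_i'$ are therefore centered and uncorrelated, with variance at least $1/4$. Hence

$$
4\,\mathbb E\,D^2(P_\omega,p_{g_k})\ge\mathbb E\,D^2(P_\omega,P_{\omega'})\ge\int\frac{\mathbb E(P_\omega-P_{\omega'})^2}{8\bar d}\ge\frac{\Gamma-1}{32M}.
$$

Summing over $k$ and using $M\le3K$ proves (9). The three bounds together give the corollary. ∎

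## Appendix D: Proof of Theorem 2

All instances have the same form. The first state is uniform on $[-1,0)$, where our costs vanish. The first action selects a distribution $\mu$ over finitely many intervals, called *cells*, that partition $[0,1]$. The second state is uniform in a cell drawn from $\mu$ and never changes afterwards.

We identify $\mu$ with the policy that plays it. All state distributions are regular, so Lemma 1 provides estimators with arbitrarily small error.

For rows (i) and (ii), let $w=(\sqrt v+\sqrt\alpha)^2\le1/2$. On three cells, set

$$
\mu_0=(v,\,w,\,1-v-w),\qquad\mu_1=(w,\,v,\,1-v-w).
$$

Their state densities satisfy $D^2(d_0,d_1)\le2\alpha$, and $w-v=2\sqrt{v\alpha}+\alpha$.

**Row (i).** Let $\Pi=\{\mu_0,\mu_1\}$ and $Q=(d_0+d_1)/2$. Choose $g^e$ with $\mathcal E(Q,g^e)\le\alpha/2$. We have

$$
\sum_i\mathrm{KL}(d_i\|p_{g^e})=\sum_i\mathrm{KL}(d_i\|Q)+2\,\mathrm{KL}(Q\|p_{g^e}).
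$$

Apply (4), use convexity of KL at time $T$, and bound KL by $\chi^2$:

$$
\sum_i\mathcal E(d_i,g^e)\le\sum_i\mathrm{KL}(d_i\|Q)+\alpha\le\int\frac{(d_0-d_1)^2}{d_0+d_1}+\alpha\le5\alpha .
$$

Thus the same $g^e$ and the same oracles are valid for both experts. For expert $\mu_0$, use the indicator of the first cell as the cost. For expert $\mu_1$, use the indicator of the second. Both have $\mathrm{OVar}^{\pi^e}\le H^2v$, and the two gaps of any output sum to $(H-1)(w-v)$.

**Row (ii).** Take expert $\mu_0$ and $\Pi=\{\mu_1\}$. The indicator of the first cell gives gap $(H-1)(w-v)$.

**Row (iii).** Let $\Pi$ consist of the expert $(0,\alpha,1-\alpha)$ and the policy $(\alpha,0,1-\alpha)$. Their $L^1$ distance is $2\alpha$, so RL may always return the second. The indicator of the first cell has zero expert variance and gives gap $(H-1)\alpha$.

**Row (iv).** Here $\Pi=\{\mu_1,\dots,\mu_M\}$ and the expert is the uniform mixture, so $\epsilon_{\rm hel}=0$. There are two cases.

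*Case $v<\alpha$.* Take $M\ge K/v$. Let $\mu_i$ put mass $1-\alpha$ on a common cell and mass $\alpha$ on a cell of its own. Then $\Gamma_K\le1+\alpha K\le2\alpha K$. Let the cost indicate the private cells of the policies in the output. The output gives these cells mass $\alpha$, while the expert gives them at most $\alpha v$. The variance constraint holds, and the gap is at least $(H-1)\alpha/2$.

*Case $v\ge\alpha$.* Set $p=v/(\alpha K)$ and $M=40K$, so that $p\le1/8$ and $Kp\ge1$. Use one common cell and one cell for each $X\in\{0,1\}^M$. Let $\nu$ be the law of $M$ independent Bernoulli($p$) variables. Policy $\mu_i$ puts mass $1-v$ on the common cell and mass $v\,\nu(X)X_i/p$ on cell $X$. Then $\Gamma_K\le1+v/p\le2\alpha K$.

A mixture with weights $a$ puts mass $v\,\nu(X)L_a(X)$ on cell $X$, where $L_a=\sum_ia_iX_i/p$. The map $a\mapsto\mathbb E_\nu|L_a-1|$ is convex and symmetric. Among weights supported on $K$ given coordinates, it is therefore minimized by the uniform weights.

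Let $Y$ be a centered Binomial$(K,p)$ variable, with variance $s^2\ge Kp/2\ge1/2$. Then $\mathbb EY^4\le3s^4+s^2\le5s^4$, and Hölder's inequality gives $\mathbb E|Y|\ge s/\sqrt5$. Every output thus satisfies

$$
\mathbb E_\nu|L_a-1|\ge\frac{\mathbb E|Y|}{Kp}\ge\frac1{\sqrt{10Kp}}.
$$

For the expert's ratio $L_e$, Cauchy–Schwarz gives $\mathbb E_\nu|L_e-1|\le(Mp)^{-1/2}$, which is half of this lower bound.

Let the cost indicate the cells where $L_a>L_e$. Their expert mass is at most $v$, so the variance constraint holds. Since $L_a$ and $L_e$ both have mean one, the gap is

$$
(H-1)\,\frac v2\,\mathbb E_\nu|L_a-L_e|\ge\frac{(H-1)\sqrt{v\alpha}}{4\sqrt{10}}.
$$

In each case, the bound obtained is $\Omega(H(\sqrt{v\alpha}+\alpha))$. ∎
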